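\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\qed}{\hfill$\Box$\medskip}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title{The cost of a strictly positive overlap.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Talagrand's positivity principle, in the form given by Panchenko, provides one random perturbation which makes the overlap of two replicas typically larger than $-\eps$, for every probability measure on the unit sphere of $\Reals^N$. We ask how large such a perturbation must be if $-\eps$ is replaced by zero or by a positive number, size being measured by oscillation. For a fixed error probability $\delta<1/2$, the least size that forces a strictly positive overlap is of order $\sqrt N$. For fixed $q,\delta\in(0,1)$, the least size that forces the overlap above $q$ is asymptotic to $\frac{N}{2\delta}\log\frac1{1-q}$. We also give an exact formula, on the scale $N$, for the least expected size that makes the overlap asymptotically dominate a prescribed distribution on $[0,1]$.
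\end{abstract}

\section{Introduction.}

Let $S$ be the unit sphere of $\Reals^N$, $N\geq4$. For a probability measure $\nu$ on $S$ and a bounded measurable function $g$, let $\nu_g$ be the probability measure proportional to $e^{g}d\nu$. By a {\it perturbation} we mean a jointly measurable random bounded function $g$ on $S$. Constants do not affect $\nu_g$, so we measure its size by
$$
\osc(g)=\sup_S g-\inf_S g,
$$
which we assume to be a random variable. Write $R=z^1\cdot z^2$ for the overlap of two points and set
$$
p_g(q)=\sup_{\nu}\,\e\,\nu_g^{\otimes2}\{R\leq q\},
$$
the supremum being over all probability measures on $S$. A bound on $p_g(q)$ also applies to any random $\nu$ independent of $g$, such as the Gibbs measure of a spin glass.

The positivity principle of Talagrand (Section 6.6 in \cite{SG}) concerns the perturbation
\begin{equation}
g(z)=v\sum_{p\geq1}2^{-p}x_p\sum_{i_1,\ldots,i_p}g_{i_1,\ldots,i_p}z_{i_1}\cdots z_{i_p},
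\label{gauss}
\end{equation}
with independent $x_p$ uniform on $[0,1]$ and $g_{i_1,\ldots,i_p}$ standard Gaussian. Panchenko (Theorem 1 in \cite{P}) showed that for every $\eps>0$ there is $v$, not depending on $N$, for which
\begin{equation}
p_g(-\eps)\leq\eps.
\label{TP}
\end{equation}
The size of (\ref{gauss}) is of order $v\sqrt N$, but a routine truncation reduces it to a constant (Lemma \ref{Lbounded} below). So a negative threshold can be reached at a cost that does not grow with the dimension.

In this note we ask what it costs to reach the threshold zero, and to go past it. Let
$$
M_N(q,\delta)=\inf\bigl\{M:\ \mbox{some perturbation has }\osc(g)\leq M\mbox{ a.s. and }p_g(q)\leq\delta\bigr\}.
$$
The letter $L$ will denote absolute constants. The main case of the first result is $q=0$.

\begin{theorem}\label{Th1}{\rm (Strict positivity)}
For every $0<\delta<1/2$ there is $N_0(\delta)$ such that for $N\geq N_0(\delta)$ and $0\leq q\leq1/2$,
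$$
\frac{(1-2\delta)^2}{L\delta}\leq\frac{M_N(q,\delta)}{\sqrt N+qN}\leq\frac{L}{\delta^2}\sqrt{\log\frac1\delta}.
$$
\end{theorem}

For a fixed positive threshold we can find the constant. Let
$$
I(q)=\frac12\log\frac1{1-q},\qquad 0\leq q<1.
$$

\begin{theorem}\label{Th2}
For all $q,\delta\in(0,1)$,
$$
\lim_{N\to\infty}\frac{M_N(q,\delta)}{N}=\frac{I(q)}{\delta}.
$$
\end{theorem}

One can also control all thresholds at once. Let $\zeta$ be the distribution function of a probability measure on $[0,1]$. A sequence of perturbations $g_N$ {\it enforces} $\zeta$ if
$$
\limsup_{N\to\infty}p_{g_N}(q)\leq\zeta(q)\quad\mbox{for every }q<1.
$$
With the convention $1/0=\infty$, define
$$
\cC(\zeta)=\int_0^1\frac{\phi(\zeta(q))}{2(1-q)}\,dq,
\qquad
\phi(x)=\begin{cases}1/x,&0\leq x\leq1/2,\\ 4(1-x),&1/2\leq x\leq1.\end{cases}
$$

\begin{theorem}\label{Th3}{\rm (Cost of an overlap distribution)}
Every sequence that enforces $\zeta$ satisfies
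$$
\liminf_{N\to\infty}\frac{\e\osc(g_N)}{N}\geq\cC(\zeta).
$$
If $\cC(\zeta)<\infty$, then some sequence enforcing $\zeta$ has $\e\osc(g_N)/N\to\cC(\zeta)$.
\end{theorem}

The lower bounds hold for perturbations of any form; no continuity or Gaussian structure is assumed. Strict positivity of the overlap is known for particular measures, namely for classes of mixed $p$-spin models with an external field, by the work of Talagrand (Section 14.10 in \cite{T11}) and Chen \cite{Chen}. Those proofs use the Parisi solution of the model. The proof of (\ref{TP}) is valid for all measures, but it ignores the dimension, and by Theorem \ref{Th1} no dimension-free bound on the size is possible at the threshold zero. We know of no earlier study of $M_N(q,\delta)$ for $q\geq0$.

\medskip
{\it Example (Uniform distribution on $[0,1/2]$).}
Let $\zeta(q)=\min(2q,1)$ for $q\geq0$. By Theorem \ref{Th2}, any one of the inequalities $p_g(q)\leq2q$, $0<q<1/2$, can be obtained for large $N$ at a cost below $N/2$. However, $\cC(\zeta)=\infty$, so no sequence of expected size $O(N)$ gives all of them in the limit.
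\qed

{\it General remarks.}
(i) Talagrand's original argument required $v\gg N^{1/4}$ in (\ref{gauss}), and one of the points of \cite{P} was to remove this condition. At the threshold zero it becomes necessary.

\begin{corollary}\label{Cor1}
Given numbers $M_N\geq0$, there exist perturbations with $\osc(g_N)\leq M_N$ a.s. and $p_{g_N}(0)\to0$ if and only if $M_N/\sqrt N\to\infty$. If the perturbations (\ref{gauss}) with $v=v_N$ satisfy $p_g(0)\to0$, then $v_N/N^{1/4}\to\infty$.
\end{corollary}

We do not know whether this condition is sufficient for (\ref{gauss}) itself. We have also not determined the correct dependence on $\delta$ in Theorem \ref{Th1}.

(ii) The function $\phi$ is the convex envelope of $x^{-1}\ind(x<1)$. Its linear part appears because Theorem \ref{Th3} concerns the expected size. To get an error probability above $1/2$, it is cheapest on average to choose at random between paying for error $1/2$ and paying nothing.
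\qed

{\it Sketch of the proofs.}
For $0<m<1$, let $(w_\alpha)_{\alpha\geq1}$ have the Poisson-Dirichlet distribution $PD(m)$. These are the points of a Poisson process of intensity $mx^{-1-m}dx$ on $(0,\infty)$, in decreasing order and divided by their sum. Let $\gamma_\alpha$ be independent standard Gaussian vectors in $\Reals^N$, independent of $(w_\alpha)$. Strict positivity comes from a mixture of external fields,
\begin{equation}
g(z)=\log\sum_{\alpha\geq1}w_\alpha e^{v\gamma_\alpha\cdot z}.
\label{mix}
\end{equation}

\begin{theorem}\label{Th4}
If $0<m<1$ and $0<a=m^2v^2\leq N$, then the perturbation (\ref{mix}) satisfies
$$
p_g\Bigl(\frac{a}{64N}\Bigr)\leq m+2\exp\Bigl(-\frac{a^2}{128N}\Bigr).
$$
\end{theorem}

The proof does not use the Ghirlanda-Guerra identities. With probability $1-m$ the two replicas select the same field, and the selected field has a certain density $D$ with respect to the Gaussian law. An interpolation shows that small overlaps are unlikely where $D$ is large. The dimension enters because selection increases the squared norm of the field by at least about $a$, whatever $\nu$ is. When $a\gg\sqrt N$ this exceeds the usual fluctuations of the squared norm, so $D$ must be large at the selected field.

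For the upper bounds in Theorems \ref{Th2} and \ref{Th3} we put exponential random variables on nested partitions of the sphere, in the manner of a Ruelle cascade \cite{Ruelle}, and apply (\ref{TP}) inside the cells. All lower bounds come from testing $g$ on a random atomic measure. For Theorem \ref{Th3} this is the uniform measure on about $e^t$ random points. Each value of $t$ forces $g$ to spend a different part of its range, and adding these parts gives $\cC(\zeta)$.
\qed

\section{Proofs.}

Let $\sigma$ be the uniform probability measure on $S$. For $u\in S$, the density of $z\cdot u$ under $\sigma$ is
\begin{equation}
c_N(1-t^2)^{(N-3)/2},\quad |t|\leq1,\qquad\mbox{where }c_N\leq\sqrt N.
\label{dens}
\end{equation}
We use two standard properties of $PD(m)$; see \cite{Ruelle}, \cite{BS} and Section 2.2 in \cite{PB}.
\begin{itemize}
\item[(P1)] $\e\sum_\alpha w_\alpha^2=1-m$.
\item[(P2)] Let $\xi_\alpha$ be i.i.d. with law $P$, independent of $(w_\alpha)$, and let $X>0$ be $P$-integrable. After normalization, the random measure $\sum w_\alpha X(\xi_\alpha)\delta_{\xi_\alpha}$ has the law of $\sum w_\alpha\delta_{\xi'_\alpha}$, where the $\xi'_\alpha$ are i.i.d. with law proportional to $X^mdP$, independent of $(w_\alpha)$.
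\end{itemize}

We begin with the inequality behind Theorem \ref{Th4}. Its proof combines three known devices: interpolation of fractional moments \cite{T07}, a coupling between replicas that varies along the interpolation \cite{GT}, and duplication of variables \cite{Gin}. Fix $\nu$, let $\gamma$ be a standard Gaussian vector in $\Reals^N$, let $Z=\int e^{v\gamma\cdot z}d\nu(z)$, and let $\langle\cdot\rangle$ be the average over independent replicas from $Z^{-1}e^{v\gamma\cdot z}d\nu(z)$.

\begin{lemma}\label{Lkey}
For $0<m<1$,
$$
\e\Bigl(Z^{2m}\bigl\langle e^{-mv^2R}\bigr\rangle^m\Bigr)\leq(\e Z^m)^2.
$$
\end{lemma}
{\it Proof.}
For $t\in[0,1]$ let $\gamma^1,\gamma^2$ be jointly Gaussian standard vectors with $\e\gamma^1_i\gamma^2_j=t\ind(i=j)$. Set
$$
W=\iint\exp\bigl(v\gamma^1\cdot z^1+v\gamma^2\cdot z^2-tmv^2R\bigr)d\nu(z^1)d\nu(z^2),
\qquad\varphi(t)=\e W^m,
$$
and let $[\,\cdot\,]$ be the corresponding Gibbs average over $(z^1,z^2)$. We need to show that $\varphi(1)\leq\varphi(0)$. We have
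$$
\sum_{i\leq N}\frac{\partial^2W^m}{\partial\gamma^1_i\partial\gamma^2_i}
=mv^2W^m\bigl([R]-(1-m)[z^1]\cdot[z^2]\bigr),
$$
while the derivative of $W^m$ in the explicit variable $t$ is $-m^2v^2W^m[R]$. Gaussian integration by parts therefore gives
$$
\varphi'(t)=m(1-m)v^2\,\e W^m\bigl([R]-[z^1]\cdot[z^2]\bigr).
$$
For fixed $\gamma^1,\gamma^2$, the measure defining $[\,\cdot\,]$ is proportional to $e^{-\lambda R}d\mu_1(z^1)d\mu_2(z^2)$ for some measures $\mu_1,\mu_2$ and $\lambda=tmv^2\geq0$. Take an independent copy $(y^1,y^2)$ of $(z^1,z^2)$ and put
$$
\Delta=(z^1-y^1)\cdot(z^2-y^2),\qquad\Sigma=(z^1+y^1)\cdot(z^2+y^2).
$$
Then $z^1\cdot z^2+y^1\cdot y^2=(\Sigma+\Delta)/2$. Exchanging $z^2$ with $y^2$ preserves $\Sigma$ and the measure $\pi=(\mu_1\otimes\mu_2)^{\otimes2}$, and changes the sign of $\Delta$. Hence, with a normalizing constant $c>0$,
$$
2\bigl([R]-[z^1]\cdot[z^2]\bigr)
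=c\int\Delta\, e^{-\lambda(\Sigma+\Delta)/2}d\pi
=-c\int\Delta\sinh\Bigl(\frac{\lambda\Delta}2\Bigr)e^{-\lambda\Sigma/2}d\pi\leq0.
$$
Thus $\varphi'\leq0$.
\qed

{\it Proof of Theorem \ref{Th4}.}
{\it Step 1.} The function (\ref{mix}) is bounded a.s., since $\e\sum w_\alpha e^{v|\gamma_\alpha|}<\infty$. Fix $\nu$ and let
$$
r=\frac a{64N},\qquad D=\frac{Z^m}{\e Z^m},\qquad Q=\bigl\langle\ind(R\leq r)\bigr\rangle.
$$
The measure $\nu_g$ is a mixture of the Gibbs measures with fields $v\gamma_\alpha$, with weights proportional to $w_\alpha\int e^{v\gamma_\alpha\cdot z}d\nu$. By (P2), we may instead take weights $w_\alpha$ and i.i.d. vectors $\gamma_\alpha$ having density $D$ with respect to the Gaussian law. By (P1), pairs of different indices have total expected weight $m$. Therefore
\begin{equation}
\e\nu_g^{\otimes2}\{R\leq r\}\leq m+\e DQ.
\label{s1}
\end{equation}
Since $\langle e^{-mv^2R}\rangle^m\geq e^{-ar}Q^m\geq e^{-ar}Q^2$, Lemma \ref{Lkey} gives
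\begin{equation}
\e D^2Q^2\leq e^{ar}=\exp\frac{a^2}{64N}.
\label{s2}
\end{equation}

{\it Step 2.} Let $B=\{|\gamma|^2\geq N+a/2\}$. The Chernoff bound for the chi-square distribution, with $x-\log(1+x)\geq x^2/4$ at $x=a/(2N)\leq1$, gives $\p(B)\leq\exp(-a^2/(32N))$. By (\ref{s2}) and the Cauchy-Schwarz inequality,
\begin{equation}
\e DQ\ind_B\leq\exp\Bigl(-\frac{a^2}{128N}\Bigr).
\label{s3}
\end{equation}

{\it Step 3.} It remains to bound $\e D\ind_{B^c}$. Let $f(t)$ be the value of $\e Z^m$ when $v^2=t$. Since $|z|=1$, integration by parts gives
$$
f'(t)=\frac m2\,\e Z^m\bigl(1-(1-m)|\langle z\rangle|^2\bigr)\geq\frac{m^2}2f(t).
$$
Rescaling the Gaussian integral, we get for $\theta>0$
$$
\e De^{-\theta|\gamma|^2/2}
=(1+\theta)^{-N/2}\,\frac{f(v^2/(1+\theta))}{f(v^2)}
\leq(1+\theta)^{-N/2}\exp\Bigl(-\frac{a\theta}{2(1+\theta)}\Bigr).
$$
For $\theta\leq1/3$, Markov's inequality then yields
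$$
\e D\ind_{B^c}
\leq\exp\Bigl(\frac N2\bigl(\theta-\log(1+\theta)\bigr)+\frac{a\theta}4-\frac{a\theta}{2(1+\theta)}\Bigr)
\leq\exp\Bigl(\frac{N\theta^2}4-\frac{a\theta}8\Bigr).
$$
At $\theta=a/(4N)$ the right side equals $\exp(-a^2/(64N))$. Together with (\ref{s1}) and (\ref{s3}), this proves the theorem.
\qed

Next we construct the perturbations of size proportional to $N$. They use (\ref{TP}) in a space of exponentially large dimension, in the following form.

\begin{lemma}\label{Lbounded}
For $\eta\in(0,1)$ there is $K(\eta)$ with the following property. For any $d$ and any measurable map $\Psi$ from $S$ to the unit ball of $\Reals^d$, there is a perturbation with $\osc(g)\leq K(\eta)$ such that for all $\nu$
$$
\e\nu_g^{\otimes2}\bigl\{\Psi(z^1)\cdot\Psi(z^2)\leq-\eta\bigr\}\leq\eta.
$$
\end{lemma}
{\it Proof.}
Replace $\Psi$ by $\Psi/|\Psi|$, and by a fixed unit vector where $\Psi=0$. This can only enlarge the event. Compose $\Psi$ with the perturbation (\ref{gauss}) in $\Reals^d$ and apply (\ref{TP}), with $\eps=\eta/2$, to the image of $\nu$. Given $(x_p)$, each value of (\ref{gauss}) is a centered Gaussian variable of variance at most $v^2$. So we can truncate by Lemma \ref{Ltrunc} in Appendix A, with error $\eta/2$.
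\qed

The next proof breaks ties by exponential variables, a device familiar from random graph decompositions \cite{MPX}.

\begin{lemma}\label{Ltree}
Fix $h>0$, $\eta\in(0,1)$ and $a_1\geq\ldots\geq a_n\geq0$, and let $q_k=1-e^{-2kh}$, so that $I(q_k)=kh$. For all large $N$ there is a perturbation such that $p_g(-\eta)\leq\eta$,
$$
\osc(g)\leq N\Bigl(h\sum_{k\leq n}a_k+\eta\Bigr)
\quad\mbox{and}\quad
p_g(q_k-\eta)\leq\min\Bigl(1,\frac1{a_k}\Bigr)+\eta\ \mbox{ for }1\leq k\leq n.
$$
\end{lemma}
{\it Proof.}
{\it Step 1.} By Rogers' theorem \cite{Rogers}, for $N\geq9$ a ball in $\Reals^N$ can be covered by at most $LN^{5/2}e^{Nh}$ balls whose radius is smaller by the factor $e^{-h}$. Starting from $\cA_0=\{S\}$, we get nested partitions $\cA_1,\ldots,\cA_n$ of $S$ into nonempty Borel sets, such that
$$
|\cA_k|\leq(LN^{5/2})^ke^{Nkh}
$$
and each $A\in\cA_k$ lies in a ball of radius $\sqrt{1-q_k}$. For $k\geq1$ the center $c$ of this ball is not zero, and $u_{k,A}=c/|c|$ satisfies
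\begin{equation}
z\cdot u_{k,A}\geq\frac{q_k+|c|^2}{2|c|}\geq\sqrt{q_k}\quad\mbox{for }z\in A.
\label{cap}
\end{equation}
We put $u_{0,S}=0$ and denote by $A_k(z)$ the cell of $\cA_k$ containing $z$.

{\it Step 2.} Let $E_{k,A}$ be independent exponential variables of mean one, and let
$$
G(z)=\sum_{1\leq k\leq n}a_kE_{k,A_k(z)}.
$$
Fix $\nu$, $k$ and $A\in\cA_k$, and regard $F=\nu_G(A)$ as a function of $E_{k,A}$ alone. Then $F'=a_kF(1-F)$ and
$$
\int_0^\infty F'(x)e^{-x}dx=\int_0^\infty F(x)e^{-x}dx-F(0).
$$
Hence $a_k\e F(1-F)\leq\e F$. Summing over $A$ gives
\begin{equation}
\e\nu_G^{\otimes2}\bigl\{A_k(z^1)\neq A_k(z^2)\bigr\}\leq\min(1,1/a_k).
\label{cells}
\end{equation}
The variable $T_k(z)=\sum_{j\leq k}E_{j,A_j(z)}$ depends on $z$ only through $A_k(z)$, and $\p(T_k(z)>x)\leq(1+x)^ke^{-x}$. By the union bound, with probability tending to one, $T_k(z)\leq Nkh+\sqrt N$ for all $k$ and $z$. On this event, with $a_{n+1}=0$,
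$$
0\leq G=\sum_{k\leq n}(a_k-a_{k+1})T_k\leq Nh\sum_{k\leq n}a_k+a_1\sqrt N.
$$
Let $\tilde G$ equal $G$ on this event and zero otherwise. For large $N$, it satisfies (\ref{cells}) with an additional error $\eta/2$.

{\it Step 3.} For $0\leq k\leq n$ let $(e_A)_{A\in\cA_k}$ be orthonormal vectors, and define
$$
\Psi_k(z)=e_A\otimes\bigl(z-(z\cdot u_{k,A})u_{k,A}\bigr),\qquad A=A_k(z).
$$
If $A_k(z^1)=A_k(z^2)$, then $R\geq q_k+\Psi_k(z^1)\cdot\Psi_k(z^2)$ by (\ref{cap}). Thus
$$
\{R\leq q_k-\eta\}\subseteq\bigl\{A_k(z^1)\neq A_k(z^2)\bigr\}\cup\bigl\{\Psi_k(z^1)\cdot\Psi_k(z^2)\leq-\eta/2\bigr\},
$$
and the first event on the right is empty for $k=0$. Let $G_k$ be given by Lemma \ref{Lbounded} for $\Psi_k$ and $\eta/2$, and let $g=\tilde G+G_0+\ldots+G_n$, with independent terms. A bound that holds for all $\nu$ survives the addition of an independent perturbation, because $\nu_{g'+g''}=(\nu_{g''})_{g'}$. This gives the stated bounds on $p_g$. The bound on $\osc(g)$ holds once $a_1\sqrt N+(n+1)K(\eta/2)\leq\eta N$.
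\qed

For the lower bounds we need two estimates on measures of bounded density. The first is close in spirit to the bounds on scalar products between large sets in \cite{CR} and \cite{KR}.

\begin{lemma}\label{Lsmall}
If a probability measure satisfies $\mu\leq e^H\sigma$, then for $q\geq0$
$$
\mu^{\otimes2}\{R\leq q\}\geq\frac12-2\Bigl(\frac{8H+1}{\sqrt N+qN}\Bigr)^{1/2}.
$$
\end{lemma}
{\it Proof.}
The relative entropy of $\mu$ with respect to $\sigma$ is at most $H$, and $S$ has Ricci curvature $N-2$. The transportation inequality \cite{OV} gives a coupling of $z\sim\mu$ and $y\sim\sigma$ for which $d=z-y$ satisfies
$$
\e|d|^2\leq\frac{2H}{N-2}\leq\frac{4H}N=:b.
$$
Take two independent copies of this coupling and let $R'=y^1\cdot y^2$. Then
$$
R-R'=y^1\cdot d^2+d^1\cdot y^2+d^1\cdot d^2.
$$
The two factors in each term are independent, so
$$
\e|R-R'|\leq2\sqrt{b/N}+b\leq\frac{8H+1}N.
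$$
For $0<t\leq1$, (\ref{dens}) and Markov's inequality give
$$
\p(R>q)\leq\p\Bigl(R'>-\frac t{\sqrt N}\Bigr)+\p\Bigl(R-R'>q+\frac t{\sqrt N}\Bigr)
\leq\frac12+t+\frac{8H+1}{t(\sqrt N+qN)}.
$$
Take $t$ to be the square root in the statement. If it exceeds one, there is nothing to prove.
\qed

The exponent in the second estimate is familiar from multiple packings of caps \cite{BF}.

\begin{lemma}\label{Llarge}
If $0<q<1$ and $0<s<I(q)$, then $\mu^{\otimes2}\{R>q\}\to0$ as $N\to\infty$, uniformly over probability measures $\mu\leq e^{Ns}\sigma$.
\end{lemma}
{\it Proof.}
Let $\beta=\mu^{\otimes2}\{R>q\}$, and sample $x^1,\ldots,x^n,y^1,\ldots,y^n$ independently from $\mu$. By two applications of Jensen's inequality, with probability at least $\beta^{n^2}$ we have $x^i\cdot y^j>q$ for all $i,j$. In that case one of the two sample means $\bar x,\bar y$ has norm greater than $\sqrt q$. Hence
$$
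\beta^{n^2}\leq2e^{nNs}\,\sigma^{\otimes n}\bigl\{|\bar x|>\sqrt q\bigr\}.
$$
Choose $0<r<\sqrt q$ with $I(r^2)>s$. There is a net in $S$ with at most $K^N$ points, $K=K(q,r)$, such that $|\bar x|>\sqrt q$ implies $\bar x\cdot u\geq r$ for some $u$ in the net. If numbers $t_1,\ldots,t_n\in[-1,1]$ have mean at least $r$, then $\prod(1-t_i^2)\leq(1-r^2)^n$, by concavity of $\log(1-t^2)$. So (\ref{dens}) gives
$$
\beta^{n^2}\leq2K^N\Bigl(2\sqrt N\,e^{Ns-(N-3)I(r^2)}\Bigr)^n.
$$
The right side tends to zero if we fix $n$ with $n(I(r^2)-s)>\log K$.
\qed

{\it Proof of Theorem \ref{Th2}.}
Apply Lemma \ref{Ltree} with $n=1$, $h>I(q)$ and $a_1>1/\delta$. For small $\eta$ we get $p_g(q)\leq\delta$, so $\limsup M_N(q,\delta)/N\leq ha_1$. This proves the upper bound.

For the lower bound, let $\nu=\sum w_\alpha\delta_{z_\alpha}$, where $(w_\alpha)$ is $PD(m)$, the $z_\alpha$ have law $\sigma$, and all of these are independent of each other and of $g$. Applying (P1) and (P2) conditionally on $g$, we get for any perturbation and any $q<1$
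\begin{equation}
p_g(q)\geq m\,\e\,\sigma_{mg}^{\otimes2}\{R\leq q\},
\qquad\mbox{where }\ \sigma_{mg}\leq e^{m\osc(g)}\sigma.
\label{test}
\end{equation}
Take $\delta<m<1$ and $0<s<I(q)$. By Lemma \ref{Llarge}, for large $N$ every perturbation with $\osc(g)\leq Ns/m$ has $p_g(q)>\delta$. Hence $\liminf M_N(q,\delta)/N\geq s/m$, and we let $s\uparrow I(q)$ and $m\downarrow\delta$.
\qed

{\it Proof of Theorem \ref{Th1}.}
Suppose first that $0\leq q\leq1/64$. Take
$$
m=\frac\delta3,\qquad a=\max\Bigl(64qN,\sqrt{128N\log(6/\delta)}\Bigr),\qquad v^2=\frac a{m^2}.
$$
If $N\geq128\log(6/\delta)$ then $a\leq N$, and Theorem \ref{Th4} gives $p_g(q)\leq2\delta/3$ for the perturbation (\ref{mix}). For $\lambda=2$ and $\lambda=-1$, Jensen's inequality gives $e^{\lambda g(z)}\leq\sum w_\alpha e^{\lambda v\gamma_\alpha\cdot z}$. So Lemma \ref{Ltrunc} applies, and with error $\delta/3$ it yields
$$
M_N(q,\delta)\leq\frac{54a}{\delta^2}+4\log\frac9\delta.
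$$
This implies the upper bound. If $1/64\leq q\leq1/2$, then by Theorem \ref{Th2}, for $N$ large depending only on $\delta$,
$$
M_N(q,\delta)\leq M_N(1/2,\delta)\leq N/\delta\leq64qN/\delta.
$$

For the lower bound, suppose that $\osc(g)\leq M$ a.s. and $p_g(q)\leq\delta$. Use (\ref{test}) with $m=4\delta/(1+2\delta)<1$. Lemma \ref{Lsmall} gives
$$
\frac{1+2\delta}4\geq\frac12-2\Bigl(\frac{8mM+1}{\sqrt N+qN}\Bigr)^{1/2}.
$$
Since $m\leq4\delta$, we get $32\delta M+1\geq(1-2\delta)^2(\sqrt N+qN)/64$, which implies the lower bound for large $N$.
\qed

The lower bound in Theorem \ref{Th3} needs a different test measure. Fix a non-random measurable function $g$ with $0\leq g\leq M$, and let
$$
\psi(u)=\int\bigl(1-\exp(-ue^{g})\bigr)d\sigma.
$$
This is a concave increasing bijection from $(0,\infty)$ to $(0,1)$. For $\tau>0$ define $u$ by $\psi(u)=e^{-\tau}$, and set
$$
\kappa(\tau)=\frac{u\psi'(u)}{\psi(u)}\in(0,1],
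\qquad
d\mu_\tau=\frac{e^g\exp(-ue^g)}{\psi'(u)}\,d\sigma.
$$
Then $\mu_\tau$ is a probability measure and, since $xe^{-x}\leq1$,
\begin{equation}
\mu_\tau\leq\frac{e^\tau}{\kappa(\tau)}\,\sigma.
\label{mutau}
\end{equation}
Let $\rho(y)=\exp(2y-e^y)$, which is a probability density on $\Reals$.

\begin{lemma}\label{Lpoisson}
Let $\Pi$ be a Poisson process on $S$ of intensity $e^t\sigma$. Let $\nu$ be uniform on $\Pi$, or a fixed point mass if $\Pi$ is empty. Then for $q<1$
\begin{equation}
\e\nu_g^{\otimes2}\{R\leq q\}=\int_0^\infty\rho(t-\tau)\,\kappa(\tau)\,\mu_\tau^{\otimes2}\{R\leq q\}\,d\tau.
\label{mecke}
\end{equation}
Moreover,
\begin{equation}
\int_1^\infty\phi(\kappa(\tau))\,d\tau\leq M+4.
\label{budget}
\end{equation}
\end{lemma}
{\it Proof.}
Let $Y=\sum_{z\in\Pi}e^{g(z)}$, so that $\e e^{-uY}=\exp(-e^t\psi(u))$. Only pairs of distinct points can have $R\leq q$. Hence
$$
\nu_g^{\otimes2}\{R\leq q\}=\int_0^\infty ue^{-uY}\sum_{z^1\neq z^2\in\Pi}\ind(R\leq q)\,e^{g(z^1)+g(z^2)}\,du.
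$$
By the Mecke formula for pairs of points, the expectation of this quantity is
$$
\int_0^\infty ue^{2t}\psi'(u)^2\exp\bigl(-e^t\psi(u)\bigr)\,\mu_\tau^{\otimes2}\{R\leq q\}\,du,
\qquad\tau=-\log\psi(u).
$$
Substituting $u\psi'(u)=\kappa(\tau)e^{-\tau}$ and $\psi'(u)du=-e^{-\tau}d\tau$ gives (\ref{mecke}).

To prove (\ref{budget}), let $x=-\log u$, so that $d\tau=\kappa\,dx$. Since $\psi(1)\geq1-e^{-1}>e^{-1}$, the condition $\tau\geq1$ implies $x>0$. From
$$
u\psi'(u)\geq\exp(-ue^M)\,u\int e^gd\sigma\geq\exp(-ue^M)\psi(u)
$$
we get $1-\kappa\leq e^{M-x}$. Also, $\kappa\phi(\kappa)\leq\min(1,4(1-\kappa))$ by the definition of $\phi$. Therefore
$$
\int_1^\infty\phi(\kappa)\,d\tau\leq\int_0^\infty\kappa\phi(\kappa)\,dx\leq M+\int_M^\infty4e^{M-x}dx=M+4.
$$
\qed

{\it Proof of Theorem \ref{Th3}.}
Write $m(s)=\zeta(1-e^{-2s})$, so that $\cC(\zeta)=\int_0^\infty\phi(m(s))ds$. The function $\phi$ is convex and decreasing, and $\phi(1)=0$.

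{\it Step 1.} Suppose that $(g_N)$ enforces $\zeta$. Subtracting a random constant, we may assume that $\inf g_N=0$. Define $\kappa$ and $\mu_\tau$ for each realization of $g_N$. Let $\kappa_N(\tau)=\e\kappa(\tau)$ for $\tau\geq1$ and $\kappa_N(\tau)=1$ for $\tau<1$, and let $F_N$ be the convolution $\rho*\kappa_N$. By Jensen's inequality and (\ref{budget}),
\begin{equation}
N\int_0^\infty\phi(F_N(Ns))\,ds\leq\int_{\Reals}\phi(\kappa_N(\tau))\,d\tau\leq\e\osc(g_N)+4.
\label{jensen}
\end{equation}

Fix $s>0$, and take $s'$ and $q<1$ with $s<s'<I(q)$. For large $N$ and $1\leq\tau\leq Ns+\sqrt N$, (\ref{mutau}) shows that either $\kappa(\tau)\leq1/N$ or $\mu_\tau\leq e^{Ns'}\sigma$. By Lemma \ref{Llarge}, in both cases
$$
\kappa(\tau)\,\mu_\tau^{\otimes2}\{R\leq q\}\geq\kappa(\tau)-o(1),
$$
uniformly in $\tau$ and in the realization of $g_N$. The density $\rho(Ns-\cdot)$ has mass $o(1)$ outside this range of $\tau$. Applying (\ref{mecke}) with $t=Ns$ and $\Pi$ independent of $g_N$, we obtain
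$$
F_N(Ns)\leq p_{g_N}(q)+o(1).
$$
Let $N\to\infty$ and then $q\downarrow1-e^{-2s}$. Since $\zeta$ is right-continuous, $\limsup F_N(Ns)\leq m(s)$. Fatou's lemma in (\ref{jensen}) now gives the lower bound, including the case $\cC(\zeta)=\infty$.

{\it Step 2.} Suppose that $\cC(\zeta)<\infty$, so that $m(s)>0$ for $s>0$. Fix an integer $j\geq2$, and let $h=\eta=1/j$, $n=j^2$ and $m_k=m(kh)=\zeta(q_k)$. With a single variable $U$ uniform on $[0,1]$, define
$$
a_k=\begin{cases}1/m_k,&m_k\leq1/2,\\ 2\cdot\ind\bigl(U<2(1-m_k)\bigr),&m_k>1/2.\end{cases}
$$
The random sequence $(a_k)_{k\leq n}$ is nonincreasing and takes finitely many values. It satisfies
$$
\e a_k=\phi(m_k),\qquad\e\min(1,1/a_k)=m_k.
$$
Since $\phi(m(s))$ is nonincreasing, $h\sum_{k\leq n}\phi(m_k)\leq\cC(\zeta)$. Apply Lemma \ref{Ltree} conditionally on $U$. For $N$ large depending on $j$, we get a perturbation with
$$
\e\osc(g)\leq N\Bigl(\cC(\zeta)+\frac1j\Bigr),\qquad
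p_g\Bigl(-\frac1j\Bigr)\leq\frac1j,\qquad
p_g\Bigl(q_k-\frac1j\Bigr)\leq\zeta(q_k)+\frac1j
$$
for $1\leq k\leq n$. We have $q_k-q_{k-1}\leq2/j$ and $q_n=1-e^{-2j}$. So for any fixed $q\in[0,1)$ and all large $j$, some $q_k$ lies in $[q+1/j,q+3/j]$, and
$$
p_g(q)\leq\zeta(q+3/j)+1/j.
$$
Letting $j=j(N)\to\infty$ slowly enough gives a sequence that enforces $\zeta$ and has $\limsup\e\osc(g_N)/N\leq\cC(\zeta)$. By Step 1, the limit exists and equals $\cC(\zeta)$.
\qed

{\it Proof of Corollary \ref{Cor1}.}
If $M_N/\sqrt N\to\infty$, use the upper bound of Theorem \ref{Th1} with $q=0$ and $\delta=\delta_N\to0$ slowly enough. Conversely, if $p_{g_N}(0)\to0$, then $M_N\geq M_N(0,\delta)$ for every fixed $\delta$ and large $N$, and the lower bound of Theorem \ref{Th1} tends to infinity as $\delta\to0$. In the case of (\ref{gauss}), Lemma \ref{Ltrunc} gives $M_N(0,\delta)\leq6v_N^2+4\log(6/\delta)$ for large $N$, and the same argument shows that $v_N^2/\sqrt N\to\infty$.
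\qed

\appendix

\section{A truncation inequality.}

The following estimate bounds the effective size of a perturbation by its pointwise fluctuations.

\begin{lemma}\label{Ltrunc}
Suppose that $\e e^{\lambda g(z)}\leq e^{\lambda^2v^2/2}$ for $\lambda\in\{-1,2\}$ and all $z\in S$. Given $\eta\in(0,1)$, let $T=3v^2+2\log(3/\eta)$ and $\hat g=\max(-T,\min(g,T))$. Then $\osc(\hat g)\leq2T$, and for all $\nu$ and all measurable $B\subseteq S^2$,
$$
\e\bigl|\nu_g^{\otimes2}(B)-\nu_{\hat g}^{\otimes2}(B)\bigr|\leq\eta.
$$
\end{lemma}
{\it Proof.}
Let $X=\int|e^g-e^{\hat g}|d\nu$ and $Y=\int e^gd\nu$. Since $|e^g-e^{\hat g}|\leq e^{-T}(e^{2g}+1)$, we have $\e X\leq2e^{2v^2-T}$. By Jensen's inequality, $\e Y^{-1}\leq e^{v^2/2}$. The total variation distance between $\nu_g$ and $\nu_{\hat g}$ is at most $\min(1,X/Y)\leq\sqrt{X/Y}$, and passing to two replicas at most doubles it. Finally,
$$
2\,\e\sqrt{X/Y}\leq2\bigl(\e X\,\e Y^{-1}\bigr)^{1/2}\leq2\sqrt2\,e^{5v^2/4-T/2}\leq\eta.
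$$
\qed

\end{document}
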